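# Penalty-Free Labels for Universal Rate-Distortion-Classification Representations of a Gaussian Source

Claude

*Autonomous unpublished manuscript*

## Abstract

For a scalar Gaussian source under mean squared error (MSE), Nguyen, Nguyen and Bose [1] showed that one encoder serves every distortion-classification target with no rate penalty, provided that the label is jointly Gaussian with the source. We determine exactly how far this hypothesis can be relaxed among labels of finite mutual information. The penalty vanishes at every rate if and only if, at every rate of the Gaussian encoder, revealing the label moves the Bayes estimate on average a fixed fraction of the way to the source value, and this fraction is non-increasing in the rate. We then show that the condition does not force Gaussianity, even conditionally. We construct a label consisting of a random state and the source plus noise, where the noise is log-concave and non-Gaussian in every state, and the penalty is zero at every rate. Equivalently, the Gaussian encoder solves the information bottleneck at all rates for a label under which the posterior of the source is almost surely non-Gaussian.

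## 1 Introduction

Rate-distortion theory measures a compressor by the fidelity of its output. Blau and Michaeli [2] added a constraint on perceptual quality, and Wang et al. [3] added one on the uncertainty of a label, which leads to the rate-distortion-classification (RDC) function. With several objectives, each operating point may call for its own encoder.

Zhang et al. [4] introduced universal representations, in which the encoder is fixed and only the decoder varies. The extra rate this requires is the rate penalty. Nguyen, Nguyen and Bose [1, Theorem 5] carried the idea over to classification and found a zero penalty when the source and the label are jointly Gaussian scalars. The conclusion persists if the label is the source plus Gaussian noise of a random, revealed variance, by the entropy power inequality in each state.

This raises a question: *for which labels is the penalty of a Gaussian source zero?* Equality in the entropy power inequality requires Gaussian variables, so one might expect these examples to be the only ones.

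In this paper we answer the question for a scalar Gaussian source, MSE distortion and an arbitrary label of finite mutual information.

- **A necessary and sufficient condition.** Theorem 1 shows that zero penalty at all rates is equivalent to a regression identity and a monotonicity condition. Both involve only the Gaussian encoder, so no optimization over representations remains.
- **A non-Gaussian example.** Theorem 2 constructs a label with zero penalty at all rates whose noise is non-Gaussian in every state. The expectation above is therefore false.

The example relies on cancellation between states. For a single non-Gaussian additive noise whose characteristic function has no zeros, the penalty is positive at every positive rate (Proposition 2).

## 2 Related Work

The RDC function of a jointly Gaussian pair is given in [3], and its universal version in [1]. A later paper [5] bounds the penalty for Bernoulli sources. We use the definitions of [1] but none of its results.

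Minimizing the classification loss at a given rate is the information bottleneck of Tishby, Pereira and Bialek [6]. The necessity half of Theorem 1 rests on their stationarity equation. Chechik et al. [7] solved the jointly Gaussian bottleneck. The closest result to ours that we know of is due to Stiles and Wornell [8, Proposition 1]. Using Gaussian extremality [9], they prove that a Gaussian encoder is optimal for any finite mixture of linear Gaussian tasks with revealed index, also for vector sources. In [1, 7, 8], Gaussian optimality is obtained for labels under which the posterior of the source is Gaussian. Theorem 1 makes no such assumption, and Theorem 2 shows that it covers strictly more labels.

Our sufficiency proof uses the information-estimation formula of Guo, Shamai and Verdú [10]. It also uses a monotonicity related to the single-crossing property of Guo, Wu, Shamai and Verdú [11], from which they derived the entropy power inequality with one Gaussian summand. The new step converts stationarity at neighboring rates into a quadratic risk bound for a nonlinear estimator.

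Perturbed Gaussian densities have been used to disprove extremal statements, with Hermite perturbations by Abbe and Zheng [12] and with Hermite and cosine perturbations by Luo [13]. We also use cosine perturbations, but we must preserve an extremal statement exactly, at a continuum of rates. We do so by summing successive corrections, as in the usual proof of the open mapping theorem, with the added constraint that every correction is a positive measure.

## 3 Rate-Distortion-Classification Representations

After an affine change of variable, the source is $X\sim\mathcal N(0,1)$. A *label* is a random variable $S$ with $I(X;S)<\infty$. A *representation* is a random variable $Z$ such that $S\to X\to Z$ is a Markov chain. Both take values in standard Borel spaces. Reconstructions $\hat X$ are real-valued, logarithms are natural, and $\phi_v$ is the $\mathcal N(0,v)$ density.

**Distortion constraint.** We require $\mathbb E(X-\hat X)^2\le D$.

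**Classification constraint.** We require $I(X;S\mid\hat X)\le C$. When the entropies are finite, the left side equals $H(S\mid\hat X)-H(S\mid X)$. This is the constraint of [1] with $C$ shifted by a constant, and it treats discrete and continuous labels together.

**Definition 1 (Information RDC Function [3]).** $R(D,C)$ is the infimum of $I(X;\hat X)$ over channels $p_{\hat X|X}$ that meet both constraints.

## 4 Universal Representations

### 4.1 Definitions

**Definition 2 (Rate Penalty [1, 4]).** Let $\Theta$ be a non-empty set of pairs $(D,C)$ with $\sup_\Theta R(D,C)<\infty$. Let $R(\Theta)$ be the infimum of $I(X;Z)$ over representations from which every pair in $\Theta$ can be met by some decoder $p_{\hat X|Z}$. The *rate penalty* is
$$A(\Theta)=R(\Theta)-\sup_{(D,C)\in\Theta}R(D,C)\ge0 .$$
We call $S$ *penalty-free* if $A(\Theta)=0$ for every such $\Theta$.

Write
$$\Omega(R)=\{(D,C):R(D,C)\le R\},\qquad C^*(R)=\inf\{I(X;S\mid Z):I(X;Z)\le R\}.$$

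The *Gaussian encoder* is $Y_t=tX+B_t$, where $B$ is a standard Brownian motion independent of the source, the label and any other representation under discussion. Its rate is $R=\frac12\log(1+t)$. The estimate $M_t=\mathbb E[X\mid Y_t]=Y_t/(1+t)$ has MSE $1/(1+t)$. With $\operatorname{mmse}$ denoting minimum MSE, put
$$\varepsilon(t)=\operatorname{mmse}(X\mid S,Y_t),\qquad \lambda(t)=1-(1+t)\varepsilon(t)\in[0,1].$$

**Definition 3 (Linear Shrinkage).** The label has *linear shrinkage at $t>0$* if, for some constant $\lambda$,
$$\mathbb E\Big[\,\mathbb E[X\mid S,Y_t]\;\Big|\;X,Y_t\Big]=M_t+\lambda(X-M_t)\quad\text{a.s.}\tag{1}$$

Multiplying (1) by $X-M_t$ and taking expectations shows that $\lambda=\lambda(t)$. The estimator $\mathbb E[X\mid S,Y_t]$ may be nonlinear, since only its average over the label is constrained.

### 4.2 Main Results

**Proposition 1 (Zero Penalty and the Information Bottleneck).** Let $t>0$ and $R=\frac12\log(1+t)$. Then $A(\Omega(R))=0$ if and only if $I(X;S\mid Y_t)=C^*(R)$. In that case
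$$\Omega(R)=\{(D,C):D\ge e^{-2R},\ C\ge C^*(R)\}.$$
The label is penalty-free if and only if $A(\Omega(R))=0$ for all $R>0$.

*Proof.* See Appendix A.1.

**Theorem 1 (Characterization of Penalty-Free Labels).** Let $X\sim\mathcal N(0,1)$ and $I(X;S)<\infty$. Under MSE distortion, $S$ is penalty-free if and only if

1. $S$ has linear shrinkage at every $t>0$, and
2. $\lambda(t)$ is non-increasing in $t$.

In that case, for $R=\frac12\log(1+t)>0$,
$$C^*(R)=\frac12\int_t^\infty\frac{\lambda(v)}{1+v}\,dv.\tag{2}$$

*Proof.* See Appendix A.2.

If $S=X+N$ with independent $N\sim\mathcal N(0,s)$, then (1) holds with $\lambda(t)=1/(1+s(1+t))$. This recovers the zero penalty in [1]. The criterion also excludes the most obvious extensions.

**Proposition 2 (Labels with Positive Penalty).** Let $X\sim\mathcal N(0,1)$ and $0<I(X;S)<\infty$. Then $A(\Omega(R))>0$ for every $R>0$ in each of the following cases:

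- (a) $S$ takes finitely many values;
- (b) $S=X+N$, where $N$ is independent of $X$, is not Gaussian, and has a characteristic function with no real zeros.

*Proof.* See Appendix A.3.

Case (b) includes Laplace and logistic noise. Allowing the noise law to depend on a revealed state changes the answer.

**Theorem 2 (A Penalty-Free Label That Is Non-Gaussian in Every State).** Let $X\sim\mathcal N(0,1)$. There exist a random state $\Gamma=(s,k,\theta,a,J)$ and a noise $N$, jointly independent of $X$, with the following properties.

1. In every state, $s>0$, $k>0$, $0<a\le\frac12$, and $J\ge1$ is an integer. Given $\Gamma$, the noise has the log-concave density
$$f_\Gamma(\xi)\ \propto\ \phi_s(\xi)\Big(1+a\cos\big(k\xi/\sqrt s+\theta\big)\Big)^{J}.\tag{3}$$
2. The label $S=(\Gamma,X+N)$ has $I(X;S)<\infty$ and is penalty-free under MSE distortion.
3. We have $\mathbb E|\log s|<\infty$ and, for every $R>0$,
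$$C^*(R)=\tfrac12\,\mathbb E\log\big(1+e^{-2R}/s\big).$$

*Proof.* See Appendix A.4.

The log-density of $X$ given $S$ is a quadratic plus a non-constant periodic function. The posterior is thus never Gaussian, so $S$ is not a re-encoding of a mixture of Gaussian tasks.

Theorem 2 can also be read as a sharp entropy inequality. Every representation with $0<I(X;Z)<\infty$ satisfies
$$h(X+N\mid\Gamma,Z)\ \ge\ h(N\mid\Gamma)+\frac12\,\mathbb E\log\Big(1+\frac{e^{2h(X|Z)}}{2\pi e\,s}\Big),$$
with equality for every Gaussian encoder, although the noise is never Gaussian.

In the construction, each state contributes an oscillating error to (1). We spread $\log s$ over the real line with a slowly varying density. Integration by parts in $\log s$ then puts the errors in a form that additional states can cancel at all rates at once. The new states create errors at most half as large, so the process converges.

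## 5 Conclusion

For a scalar Gaussian source under MSE, we characterized the labels of finite mutual information for which the zero-penalty theorem of [1] holds. The class is strictly larger than the conditionally Gaussian labels, and it contains no informative label with finitely many values. Our example uses noise scales that are unbounded in both directions on a logarithmic scale. We do not know whether a bounded range suffices, or whether the second condition of Theorem 1 follows from the first.

## Appendix A: Theoretical Results

We use the lower semicontinuity of mutual information and four standard facts.

- **(F1)** [10, 11] If $(X,U)$ is independent of $B$, then $I(X;Y_V\mid U)=\frac12\int_0^V\operatorname{mmse}(X\mid U,Y_v)\,dv$. The integrand is continuous for $v>0$.
- **(F2)** (Wiener [14]) Let $p\in L^1(\mathbb R)$ have a Fourier transform with no real zeros. If $g$ is bounded and continuous and $\int g(z+b)p(z)\,dz=0$ for all $b$, then $g=0$.
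- **(F3)** [15] Convolution preserves log-concavity. A density $f$ with $-(\log f)''\ge1/v$ has variance at most $v$.
- **(F4)** (Tweedie's formulas) Let $G\sim\mathcal N(0,D)$ be independent of $N$, and let $p$ be the density of $G+N$. Given $G+N=z$, the mean of $G$ is $-D(\log p)'(z)$ and its variance is $D+D^2(\log p)''(z)$.

### A.1 Proof of Proposition 1

By time sharing, $C^*$ is convex. It is also finite, and hence continuous on $(0,\infty)$. Every $(D,C)\in\Omega(R)$ therefore has $C\ge C^*(R)$, and $D\ge e^{-2R}$ by the Gaussian rate-distortion formula. The pair $(e^{-2R},I(X;S))$ has $R(D,C)=R$, so $\sup_{\Omega(R)}R(D,C)=R$.

If $Y_t$ attains $C^*(R)$, then $M_t$ meets every pair in the stated quadrant at rate $R$. This gives the formula for $\Omega(R)$ and $A(\Omega(R))=0$.

Conversely, suppose that $A(\Omega(R))=0$, and put $D=e^{-2R}$. Any representation can be mapped injectively and measurably into $[0,1]$, so $(4,C)\in\Omega(R)$ for every $C>C^*(R)$. By data processing, there are representations $Z_j$ with
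$$I(X;Z_j)\le R+1/j,\qquad\operatorname{mmse}(X\mid Z_j)\le D,\qquad I(X;S\mid Z_j)\le C^*(R).$$
Let $q_j$ be the random posterior density of $X$ given $Z_j$, and let $m_j$ be its mean. Then
$$\mathbb E\,\mathrm{KL}\big(q_j\,\|\,\phi_D(\cdot-m_j)\big)=I(X;Z_j)-R+\frac{\operatorname{mmse}(X\mid Z_j)}{2D}-\frac12\le\frac1j .$$
By Pinsker's inequality, $\mathbb E\|q_j-\phi_D(\cdot-m_j)\|_1\to0$. Since $\mathbb Eq_j=\phi_1$, characteristic functions show that $m_j$ converges in law to $\mathcal N(0,1-D)$, the law of $M_t$. Hence $q_j$ converges in law, as an element of $L^1$, to $\phi_D(\cdot-M_t)$.

The mutual information across the fixed channel $P_{S|X}$ is a nonnegative, lower semicontinuous function of the input density. The portmanteau theorem gives
$$I(X;S\mid Y_t)\le\liminf_j I(X;S\mid Z_j)\le C^*(R).$$

Finally, suppose that $A(\Omega(R))=0$ for all $R>0$. For any $R>\sup_\Theta R(D,C)$ we have $\Theta\subseteq\Omega(R)$, so $R(\Theta)\le R$. Thus $A(\Theta)=0$. The reverse implication is immediate. ∎

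### A.2 Proof of Theorem 1

For $t>0$ and $y\in\mathbb R$, let
$$\Psi_S(t,y)=\log\mathbb E\big[e^{yX-tX^2/2}\mid S\big],\qquad \hat x_S(t,y)=\mathbb E[X\mid S,Y_t=y].$$
The function $\Psi_S$ is smooth and jointly convex, and
$$\partial_y\Psi_S=\hat x_S,\qquad-2\,\partial_t\Psi_S=\partial_y^2\Psi_S+\hat x_S^2.\tag{4}$$
It also satisfies
$$y\,\mathbb E[X\mid S]-\tfrac t2\,\mathbb E[X^2\mid S]\le\Psi_S(t,y)\le y^2/(2t).$$

Write $\mathbb E_x$ for expectation over $S$ given $X=x$. By these bounds, for almost every $x$ the function $F_x(t,y)=\mathbb E_x\Psi_S(t,y)$ is finite and convex on the whole half-plane. Difference quotients of convex functions are monotone, so first partial derivatives pass through $\mathbb E_x$. A convex function that has partial derivatives everywhere is $C^1$, so $F_x$ is $C^1$.

Given $X$, the variable $Y_t$ is independent of $S$ and has a positive density. Linear shrinkage at $t$ is therefore equivalent to
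$$F_x(t,y)=F_x(t,0)+\lambda(t)\,xy+\tfrac12\varepsilon(t)\,y^2\quad\text{for a.e. }x\text{ and all }y.\tag{5}$$

**Lemma 1.** If $Y_t$ attains $C^*(R)$, then $S$ has linear shrinkage at $t$, and $-\lambda(t)$ is a subgradient of $C^*$ at $R$.

*Proof.* Let $-\lambda$ be a subgradient of $C^*$ at $R$. Since $I(X;S\mid Z)=I(X;S)-I(S;Z)$, the encoder $Y_t$ maximizes $I(S;Z)-\lambda I(X;Z)$ over representations of finite rate.

Put $\Psi_0(y)=\frac{y^2}{2(1+t)}-\frac12\log(1+t)$. The information densities of $(S,Y_t)$ and $(X,Y_t)$ are the integrable variables
$$i_S=\Psi_S(t,Y_t)-\Psi_0(Y_t),\qquad i_X=XY_t-tX^2/2-\Psi_0(Y_t).$$

Let $u=u(X,Y_t)$ be bounded with $\mathbb E[u\mid X]=0$. For small $|h|$, multiplying the joint law by $1+hu$ preserves the law of $(S,X)$ and the Markov chain. The new joint and marginal laws are within relative entropy $O(h^2)$ of the old ones. Hence the objective changes by
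$$h\,\mathbb E[u\,(i_S-\lambda i_X)]+O(h^2).$$
The linear term must vanish for every $u$, so $\mathbb E[i_S\mid X,Y_t]-\lambda i_X$ depends on $X$ alone. That is, $F_x(t,y)-\lambda xy-(1-\lambda)\Psi_0(y)$ does not depend on $y$. Differentiating in $y$ gives (1), and so $\lambda=\lambda(t)$. ∎

**Necessity.** If $S$ is penalty-free, Proposition 1 and Lemma 1 give linear shrinkage at every $t$. Convexity of $C^*$ makes $\lambda(t)$ non-increasing.

**Sufficiency.** Assume both conditions of the theorem.

*Step 1: a quadratic risk bound.* Outside one null set of $x$, equation (5) holds for all rational $t$, and by continuity for all $t$. In particular,
$$\varepsilon(t)=F_x(t,1)+F_x(t,-1)-2F_x(t,0)$$
is $C^1$.

Fix such an $x$ and any $t$. From (5), $\mathbb E_x\hat x_S=\lambda x+\varepsilon y$. Since $\partial_y^2\Psi_S\ge0$, Tonelli's theorem gives $\mathbb E_x\partial_y^2\Psi_S=\varepsilon$ for almost every $y$. For these $y$, equation (4) and the $t$-derivative of (5) give
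$$\mathbb E_x\hat x_S^2=-2\,\partial_tF_x(t,0)-2\lambda'xy-\varepsilon'y^2-\varepsilon .$$
The part of $\mathbb E_x(x-\hat x_S)^2$ that depends on $y$ is thus $-2(\varepsilon+\lambda')xy-\varepsilon'y^2$. By the definition of $\lambda$, we have $\varepsilon+\lambda'=-(1+t)\varepsilon'$.

Put $\alpha(t)=-(1+t)^2\varepsilon'(t)$ and complete the square. For some function $\beta_t$ and almost every $\mu$, equality holds in
$$\mathbb E_x\big(x-\hat x_S(t,(1+t)\mu)\big)^2\le\beta_t(x)+\alpha(t)(x-\mu)^2.\tag{6}$$
By Fatou's lemma, the inequality holds for every $\mu$. Averaging the equality over $(x,\mu)=(X,M_t)$ shows that $\beta_t(X)$ is integrable and
$$\mathbb E\beta_t(X)=\varepsilon(t)-\frac{\alpha(t)}{1+t}.\tag{7}$$

*Step 2: comparison with an arbitrary representation.* Fix $t_0>0$, and put $c=1+t_0$, $R=\frac12\log c$ and $\lambda_0=\lambda(t_0)$. Let $Z$ be a representation with $I(X;Z)\le R$, and define
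$$\mu_v=\mathbb E[X\mid Z,Y_v],\qquad\Delta(v)=\operatorname{mmse}(X\mid Z,Y_v)-\frac1{c+v}.$$
Given $X$, the variable $\mu_v$ is independent of $S$. Using the estimator in (6) with $t=t_0+v$ and $\mu=\mu_v$, and then (7), we obtain
$$\operatorname{mmse}(X\mid Z,S,Y_v)\le\varepsilon(t_0+v)+\alpha(t_0+v)\,\Delta(v).\tag{8}$$

The variables $S,Z,Y_V$ are conditionally independent given $X$, so
$$I(X;S\mid Z)-I(X;S\mid Z,Y_V)=I(X;Y_V\mid Z)-I(X;Y_V\mid Z,S).$$
Moreover, $I(X;S\mid Z,Y_V)\le I(X;S)-I(S;Y_V)$. This tends to zero by lower semicontinuity, because $Y_V/V\to X$. By (F1),
$$I(X;S\mid Z)=\frac12\int_0^\infty\big[\operatorname{mmse}(X\mid Z,Y_v)-\operatorname{mmse}(X\mid Z,S,Y_v)\big]\,dv.\tag{9}$$

Taking $Z$ in (9) to be an independent Gaussian encoder of parameter $t_0$ gives
$$I(X;S\mid Y_{t_0})=\frac12\int_0^\infty\Big[\frac1{c+v}-\varepsilon(t_0+v)\Big]dv.\tag{10}$$
Replacing $(S,Z)$ in (9) by $(Z,\text{constant})$ gives
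$$R-I(X;Z)=\frac12\int_0^\infty\Delta(v)\,dv,\tag{11}$$
and this integral converges. Combining (8)–(11),
$$\begin{aligned}&I(X;S\mid Z)-I(X;S\mid Y_{t_0})-\lambda_0\big(R-I(X;Z)\big)\\&\qquad\ge\limsup_{V\to\infty}\frac12\int_0^V\big(1-\lambda_0-\alpha(t_0+v)\big)\Delta(v)\,dv.\end{aligned}\tag{12}$$

*Step 3: the right side of (12) is nonnegative.* Define
$$K(v)=(c+v)^2\Delta(v),\qquad W(v)=\frac{\lambda_0-\lambda(t_0+v)}{c+v}=\varepsilon(t_0+v)-\frac{1-\lambda_0}{c+v}.$$
The integrand in (12) is $W'K$. We have $W(0)=0$, and $W\ge0$ by the second condition.

For $h>0$, the estimator $\big((c+v)\mu_v+Y_{v+h}-Y_v\big)/(c+v+h)$ shows that
$$(c+v+h)^2\operatorname{mmse}(X\mid Z,Y_{v+h})\le(c+v)^2\operatorname{mmse}(X\mid Z,Y_v)+h.$$
This says that $K$ is non-increasing. Integration by parts now gives
$$\int_0^VW'K\,dv\ \ge\ W(V)K(V)\ \ge\ \min\{0,(c+V)\Delta(V)\},$$
where the last step uses $0\le\lambda_0-\lambda(t_0+V)\le1$. Since the integral in (11) converges, $\limsup_V(c+V)\Delta(V)\ge0$.

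It follows that $I(X;S\mid Z)\ge I(X;S\mid Y_{t_0})$. As $Z$ and $t_0$ were arbitrary, $S$ is penalty-free by Proposition 1. Formula (2) is (10). ∎

### A.3 Proof of Proposition 2

Suppose that $A(\Omega(R))=0$. By Proposition 1 and Lemma 1, equation (5) holds at the corresponding $t$.

**Case (a).** The quantity $F_x(t,1)-F_x(t,0)=\lambda(t)x+\varepsilon(t)/2$ is a convex combination of finitely many fixed numbers. It is bounded in $x$, so $\lambda(t)=0$. Then $\varepsilon(t)=1/(1+t)$, which forces $\mathbb E[X\mid S,Y_t]=M_t$.

Thus $\Psi_S(t,\cdot)-\Psi_0$ is constant for each value of $S$ of positive probability. Uniqueness of Laplace transforms gives $P_{X|S}=P_X$, contradicting $I(X;S)>0$.

**Case (b).** Let $D=1/(1+t)$ and $G=X-M_t$. Then $G\sim\mathcal N(0,D)$ is independent of $(Y_t,N)$. With $p$ as in (F4) and $\varphi=-D(\log p)'$,
$$\hat x_S(t,(1+t)\mu)=\mu+\varphi(S-\mu).\tag{13}$$
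So (5) gives $\mathbb E\varphi(N+b)=\lambda(t)b$ for all $b$. By (F4), $1-\varphi'\ge0$. For $h>0$, the function $Q_h(z)=\int_z^{z+h}(1-\varphi')$ is nonnegative and satisfies
$$\mathbb EQ_h(N+b)=(1-\lambda(t))h\quad\text{for all }b.$$

Choose a unit interval that contains $N$ with probability $p_0>0$. Given $z$, choose $b$ to shift this interval to $[z-1,z]$. Then $p_0Q_h(z)\le\mathbb EQ_{h+1}(N+b)\le h+1$, so $Q_h$ is bounded.

Averaging the displayed identity over a Gaussian shift and applying (F2) shows that $Q_h\equiv(1-\lambda(t))h$ for every $h$. Hence $\log p$ is quadratic. Dividing characteristic functions shows that $N$ is Gaussian, a contradiction. ∎

### A.4 Proof of Theorem 2

Call a state as in (3) *admissible* if $k^2aJ\le\frac1{12}$. Since $|(\log(1+a\cos))''|\le6a$ for $a\le\frac12$, an admissible state satisfies
$$\frac1{2s}\le-(\log f_\Gamma)''\le\frac2s.\tag{14}$$
For $D>0$ and $b\in\mathbb R$, let $p_\Gamma=f_\Gamma*\phi_D$ and define the *defect*
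$$\mathcal D_\Gamma(D,b)=-\int p_\Gamma(y)\,(\log p_\Gamma)''(y+b)\,dy-\frac1{s+D}.$$
By (F3) and (F4), $0\le-(\log p_\Gamma)''\le1/D$. In particular, $|\mathcal D_\Gamma|\le1/D$.

#### Step 1: Reduction to a cancellation problem

**Lemma 2.** Suppose that $\Gamma$ is a random admissible state with $\mathbb E|\log s|<\infty$ and $\mathbb E\mathcal D_\Gamma(D,b)=0$ for all $D>0$ and $b\in\mathbb R$. Then the conclusions of Theorem 2 hold.

*Proof.* By (14) and (F3), $\operatorname{Var}(N\mid\Gamma)\le2s$. Expanding $\log f_\Gamma$ at its mode and using (14) gives $\max f_\Gamma\le(\pi s)^{-1/2}$. Therefore
$$I(X;S)\le\tfrac12\,\mathbb E\log\frac{2e(1+2s)}{s}<\infty .$$

Fix $t>0$ and put $D=1/(1+t)$. The function $H(b)=-\mathbb E(\log p_\Gamma)''(N+b)$ is bounded and continuous. The hypothesis says that $H*\phi_D\equiv\mathbb E\frac1{s+D}$. By (F2), $H$ equals this constant.

Let $G=X-M_t$ and $\varphi_\Gamma=-D(\log p_\Gamma)'$. The function $\varphi_\Gamma$ is 1-Lipschitz, and $\varphi_\Gamma(N+G)=\mathbb E[G\mid\Gamma,N+G]$ is integrable with mean zero. Hence $\mathbb E\varphi_\Gamma(N+b)$ is finite and affine in $b$, with slope $DH$. Averaging over $b=G$ shows that its intercept is zero.

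By (13), applied in each state, linear shrinkage holds with
$$\lambda(t)=\mathbb E\frac{D}{s+D}=\mathbb E\frac1{1+s(1+t)} .$$
This is decreasing in $t$. Theorem 1 applies, and (2) evaluates to $\frac12\mathbb E\log(1+D/s)$. ∎

It remains to construct a nonzero positive measure $\nu$ on admissible states with
$$\int(1+|\log s|)\,d\nu<\infty,\qquad\int\mathcal D_\Gamma\,d\nu\equiv0.\tag{15}$$
Normalizing $\nu$ then gives the law of $\Gamma$.

#### Step 2: Blocks of states

We use the notation
$$\ell=\log s,\qquad r=\frac s{s+D},\qquad\zeta=\frac{k\sqrt s}{s+D},\qquad\mathcal E_k=\zeta^2\cos(\zeta b).$$
Then $0<r<1$ and $|\mathcal E_k|\le k^2/(4D)$. For a trigonometric polynomial $P$, its Gaussian smoothing is
$$P_\tau=P*\phi_\tau=\sum_{i\ge0}\frac{(\tau/2)^i}{i!}P^{(2i)}.\tag{16}$$

Fix admissible $k,a,J$, and put $P=(1+a\cos)^J$. Let $\rho\ge0$ be an even trigonometric polynomial. At any scale $s$, the associated *block* is the positive measure on states that gives the phase $\theta\in[0,2\pi)$ the weight $\rho(\theta)P_{k^2}(\theta)\,d\theta/2\pi$. Its mass does not depend on $s$.

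The normalizing constant in (3) is $P_{k^2}(\theta)$. Gaussian conditioning gives
$$p_\Gamma(y)=\frac{\phi_{s+D}(y)\,P_{k^2(1-r)}(\zeta y+\theta)}{P_{k^2}(\theta)} .$$
Under $\phi_{s+D}$, the variable $\zeta y$ has variance $k^2r$. Substituting $\vartheta=\zeta y+\theta$ shows that the integral of $\mathcal D_\Gamma$ over the block is
$$-\zeta^2\int_0^{2\pi}\rho_{k^2r}(\vartheta)\,P_{k^2(1-r)}(\vartheta)\,\big(\log P_{k^2(1-r)}\big)''(\vartheta+\zeta b)\,\frac{d\vartheta}{2\pi}.$$
Write
$$\rho_{k^2r}P_{k^2(1-r)}=\sum_{n\ge0}\alpha_n(r)\cos n\vartheta,\qquad\log P_{k^2(1-r)}=\sum_{n\ge0}\beta_n(r)\cos n\vartheta .$$
The integrated defect of the block is then the finite sum
$$\sum_{n\ge1}c_n(r)\,\mathcal E_{nk},\qquad c_n=\tfrac12\alpha_n\beta_n.\tag{17}$$

We measure a series $\sum_{n\in\mathbb Z,\,j\ge0}u_{nj}e^{in\vartheta}r^j$ by the Banach algebra norm $\|u\|_{\mathcal A}=\sum|u_{nj}|$. Frequencies are weighted by
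$$w(k)=k^{1/8}e^{2k^2}.$$

#### Step 3: Defects of either sign

**Lemma 3.** For every $\delta>0$ there is $C_1<\infty$ with the following property. For each $k>0$ and $\sigma\in\{\pm1\}$, some positive combination of at most two blocks of frequency $k$ has mass at most $C_1w(k)$, and its coefficients in (17) satisfy
$$\sum_{n\ge1}\big\|c_n-\sigma\mathbf 1_{n=1}\big\|_{\mathcal A}\,w(nk)\le\delta\,w(k).\tag{18}$$
The parameters of the combination are Borel functions of $(k,\sigma)$ and do not depend on $s$.

*Proof.* All $O(\cdot)$ terms refer to $\|\cdot\|_{\mathcal A}$ and have absolute constants. We first choose a small threshold $k_0$ and then a small constant $\eta_0$.

**Case 1: $k<k_0$.** Put
$$L=k^{-1/8},\quad J=\lceil k^{-1/2}\rceil,\quad a=L/J,\quad\bar P=(1-a\cos)^J,\quad\rho=(1+\sigma\cos)\bar P .$$
Then $a\le k^{3/8}$, $Ja^2\le k^{1/4}$ and $k^2aJ=k^{15/8}$. The states are admissible if $k_0$ is small.

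For $Q=1\pm a\cos$ and $i\ge1$, we have $\|Q^{(i)}/Q\|_{\mathcal A}\le a/(1-a)\le1$. Leibniz's rule gives
$$\|P^{(i)}/P\|_{\mathcal A}\le J^i,\qquad\|\rho^{(i)}/\bar P\|_{\mathcal A}\le2(J+1)^i .$$
Since $k^2(J+1)^2=O(k)$, equation (16) yields
$$P_{k^2(1-r)}/P=1+O(k),\qquad\rho_{k^2r}/\bar P=1+\sigma\cos\vartheta+O(k).$$
Also $P\bar P=(1-a^2\cos^2\vartheta)^J=1+O(k^{1/4})$ and $\log P=L\cos\vartheta+O(k^{1/4})$. Hence
$$\rho_{k^2r}P_{k^2(1-r)}=1+\sigma\cos\vartheta+O(k^{1/4}),\qquad\log P_{k^2(1-r)}=L\cos\vartheta+O(k^{1/4}).$$

The block has mass $\alpha_0(0)\le2$. Multiply it by $2/L$. The mass becomes at most $4k^{1/8}\le4w(k)$, and
$$\sum_n\|c_n-\sigma\mathbf 1_{n=1}\|_{\mathcal A}=O(k^{1/4}).$$
Only $n\le2J+1$ occur, and for these $w(nk)/w(k)=O(k^{-1/16})$. The left side of (18) is therefore $O(k^{3/16})\,w(k)$. Fix $k_0$ small enough that (18) holds.

**Case 2: $k\ge k_0$.** First consider a single block with $J=1$, $a=\eta e^{k^2/2}\le\frac12$ and $\rho=1+\sigma\cos$. Put $\chi=\eta e^{k^2r/2}$, so that $\|\chi\|_{\mathcal A}=a$. Then
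$$P_{k^2(1-r)}=1+\chi\cos\vartheta,\qquad\rho_{k^2r}=1+\sigma(\eta/\chi)\cos\vartheta .$$
Thus $\alpha_1=\chi+\sigma\eta/\chi$, $\alpha_2=\sigma\eta/2$, and $\alpha_n=0$ for $n\ge3$. The logarithmic series gives $\beta_1=\chi(1+O(a^2))$ and $\beta_2=-\chi^2/4+O(a^4)$. Consequently,
$$c_1=\frac{\sigma\eta}2+O(a^2),\qquad c_2=-\frac{\sigma\eta^3}{16}e^{k^2r}+O(\eta a^4).$$
The mass is $1+\sigma\eta/2\le2$.

Now take $\eta=\eta_0e^{-2k^2}$, so that $a=\eta_0e^{-3k^2/2}$. Give weight $8/(3\eta)$ to the block with parameters $(\eta,\sigma)$ and weight $1/(3\eta)$ to the block with parameters $(2\eta,-\sigma)$. For small $\eta_0$, both are admissible for every $k$. The cubic terms cancel, leaving
$$c_1=\sigma+O(\eta_0e^{-k^2}),\qquad c_2=O(\eta_0^4e^{-6k^2}).$$
Since $w(2k)/w(k)=2^{1/8}e^{6k^2}$, inequality (18) holds for small $\eta_0$. The mass is at most $6/\eta\le6\eta_0^{-1}k_0^{-1/8}w(k)$. ∎

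Denote this combination of blocks, placed at scale $s=e^\ell$, by $\nu_{k,\sigma,\ell}$.

#### Step 4: Removing the powers of $r$

The coefficients in (17) depend on the rate through $r$. We remove this dependence by averaging over $\ell$.

There is a smooth function $g_0>0$, comparable to $(1+\ell^2)^{-2}$, and a constant $C_0$ such that
$$g_m:=16^mg_0^{(m)}\quad\text{satisfies}\quad|g_m|\le C_0\,g_0\quad\text{for all }m\ge0.\tag{19}$$
To construct it, let $\kappa\ge0$ be a nonzero Schwartz function whose Fourier transform, in angular frequency, is supported in $[-\frac1{32},\frac1{32}]$. The square of a suitable real band-limited function will do. Fourier inversion gives
$$|\kappa^{(m)}(v)|\le\text{const}\cdot(1+m)^6\,32^{-m}(1+v^2)^{-3}.$$
Let $\varpi(\ell)=(1+\ell^2)^{-2}$ and $g_0=\kappa*\varpi$. The ratio $\varpi(\ell-v)/\varpi(\ell)$ lies between $\frac14(1+v^2)^{-2}$ and $4(1+v^2)^2$. Hence $g_0$ is comparable to $\varpi$, and $|g_0^{(m)}|\le\text{const}\cdot(1+m)^6\,32^{-m}\varpi$. This proves (19).

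Consider real measures $\mu$ on $\{0,1,\dots\}\times(0,\infty)$ with
$$\|\mu\|:=\int w(k)\,|\mu|(dm,dk)<\infty .$$
Precisely, $w\mu$ is a finite signed measure, while $|\mu|$ may have infinite mass near $k=0$. These form a Banach space. For $j\ge0$, define a function of $(D,b)$ by
$$[\mu]_j=\int\mu(dm,dk)\int g_m(\ell)\,r^j\,\mathcal E_k\,d\ell .$$
Since $k^2\le w(k)$, the integral converges absolutely, and
$$|[\mu]_j|\le\text{const}\cdot\|\mu\|/D\quad\text{uniformly in }j\text{ and }b.\tag{20}$$

**Lemma 4.** For every $\mu$ and $j$ there is $\mu'$, not depending on $(D,b)$, such that $[\mu]_j=[\mu']_0$ and $\|\mu'\|\le\|\mu\|$.

*Proof.* It suffices to lower the exponent from $j+1$ to $j$, for $j\ge0$. Let
$$U=\int_0^1v^{j-1}\mathcal E_{vk}\,dv .$$
This converges and is bounded in $\ell$, because $|\mathcal E_{vk}|\le v^2k^2/(4D)$. Integration by parts in $v$ gives $k\,\partial_kU=\mathcal E_k-jU$.

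The function $U$ depends on $(k,\ell)$ only through $\zeta$. We have $\partial_\ell\log\zeta=\frac12-r$ and $\partial_\ell r=r(1-r)$. Therefore
$$\partial_\ell(r^jU)=r^j\Big[j(1-r)U+\big(\tfrac12-r\big)(\mathcal E_k-jU)\Big]=r^j\Big[\tfrac j2U+\big(\tfrac12-r\big)\mathcal E_k\Big].$$
Multiply by $g_m$ and integrate by parts in $\ell$. The boundary terms vanish by (19), and $g_m'=g_{m+1}/16$. We obtain
$$\int g_mr^{j+1}\mathcal E_k\,d\ell=\frac12\int g_mr^j\mathcal E_k\,d\ell+\int_0^1v^{j-1}\int\Big(\frac j2g_m+\frac1{16}g_{m+1}\Big)r^j\mathcal E_{vk}\,d\ell\,dv .$$
The right side is $[\cdot]_j$ of a measure that does not depend on $(D,b)$. Since $w(vk)\le v^{1/8}w(k)$ for $v\le1$, its norm is at most
$$\Big(\frac12+\frac{j/2+1/16}{j+1/8}\Big)w(k)=w(k).$$
Integrating against $\mu(dm,dk)$ completes the proof. ∎

#### Step 5: Summing the corrections

Apply Lemma 3 with $\delta=1/(2(C_0+1))$. Start from the nonzero positive measure
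$$\nu_0=\int g_0(\ell)\,\nu_{1,+1,\ell}\,d\ell .$$
Expand the coefficients in (17) in powers of $r$ and apply Lemma 4 term by term. The resulting series of measures converges in norm, so (20) gives $\int\mathcal D_\Gamma\,d\nu_0=[\mu_0]_0$ for some $\mu_0$ with $\|\mu_0\|<\infty$.

Given $\mu_i$, write $-\mu_i=\varsigma|\mu_i|$ with a Borel sign $\varsigma(m,k)\in\{\pm1\}$. Define
$$\nu_{i+1}=\sum_{\sigma=\pm1}\int|\mu_i|(dm,dk)\int\frac{C_0g_0(\ell)+\sigma\varsigma g_m(\ell)}2\;\nu_{k,\sigma,\ell}\,d\ell .$$
By (19), this is a positive measure on admissible states. By Lemma 3,
$$\int(1+|\log s|)\,d\nu_{i+1}\le2C_0C_1\|\mu_i\|\int(1+|\ell|)\,g_0(\ell)\,d\ell,\tag{21}$$
and the last integral is finite.

To compute the defect of $\nu_{i+1}$, split each $c_n$ into $\sigma\mathbf 1_{n=1}$ and a remainder. Because
$$\sum_{\sigma=\pm1}\sigma\,\frac{C_0g_0+\sigma\varsigma g_m}{2}=\varsigma g_m,$$
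the main terms contribute exactly $-[\mu_i]_0$.

Expanded in powers of $r$, the remainders contribute $\sum_j[\mu^{(j)}]_j$ for measures $\mu^{(j)}$ that do not depend on $(D,b)$. For each of the two signs, the coefficients of $g_0$ and $g_m$ have total absolute value $(C_0+1)/2$. So (18) gives
$$\sum_j\|\mu^{(j)}\|\le(C_0+1)\,\delta\,\|\mu_i\|=\tfrac12\|\mu_i\| .$$
By Lemma 4 and (20), there is $\mu_{i+1}$ with
$$\int\mathcal D_\Gamma\,d\nu_{i+1}=[\mu_{i+1}]_0-[\mu_i]_0,\qquad\|\mu_{i+1}\|\le\tfrac12\|\mu_i\| .$$

Let $\nu=\sum_{i\ge0}\nu_i$. It is positive and nonzero, and (21) gives the first requirement in (15). Since $|\mathcal D_\Gamma|\le1/D$, the defects can be summed, and they telescope. By (20),
$$\int\mathcal D_\Gamma(D,b)\,d\nu=\lim_{i\to\infty}[\mu_i]_0(D,b)=0\qquad\text{for all }D>0,\ b\in\mathbb R .$$
This proves (15), and Lemma 2 completes the proof of Theorem 2. ∎
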